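\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[comma,authoryear]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{{\rm E}}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{{\rm Var}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\dr}{{\rm drift}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}

\begin{document}

\title{\textbf{Policy Iteration for the Exploratory Mean-Variance Portfolio Selection in General Arbitrage-Free Markets}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we extend the convergence theorem of Li, Wu and Zhang (2025) for exploratory mean-variance (MV) policy iteration from deterministic coefficients to It\^o semimartingale markets with a square-integrable martingale density. The market may be incomplete, the coefficients may be unbounded and path-dependent, and prices may jump. Under a well-posedness condition on the exploration, the policies and multipliers converge from every regular Gaussian policy with affine mean. The values converge under a logarithmic moment condition. We then give a recentred iteration whose values converge without that condition. Its MV loss after $m$ steps is $O(m2^{-m})$ whenever the optimal wealth has a square-integrable maximum. An example with bounded optimal wealth shows that the ratio $1/2$ is best possible, and that the original iteration can be arbitrarily slow.

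\medskip
\noindent\textbf{Key words.} Mean-variance portfolio selection; Policy iteration; Entropy regularization; Incomplete markets; Opportunity process.
\end{abstract}

\section{Introduction}

The mean-variance (MV) criterion of \cite{Mark} weighs the expected terminal wealth against its variance. \cite{LiNg} and \cite{ZL} solve the dynamic problem by embedding it in a family of quadratic problems indexed by a multiplier. With random coefficients, the solution is governed by a backward stochastic Riccati equation \citep{Lim}. In a semimartingale market, it is described by the opportunity process of \cite{CK}.

Reinforcement learning approaches the solution by evaluating and improving randomized policies. Building on \cite{WZZ}, \cite{WZ} show that, for constant coefficients and a fixed multiplier, two improvements of a suitable Gaussian policy reach the optimum. \citet[Theorem 3.2]{LWZ} allow several assets, time-dependent deterministic coefficients and any initial Gaussian policy with affine mean. They recompute the multiplier from the expected terminal wealth at every step, and prove that the policies and value functions converge. In their market the first improvement already has the optimal slope in wealth, so the proof reduces to a scalar recursion. With random coefficients this reduction fails, because the slope contains a hedging demand that must itself be learned. Exploratory MV models with jumps and with regime switching are studied by \cite{BT} and \cite{CLS}.

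The closest result for random coefficients that we know is \citet[Theorem 3.1]{CCW}. They consider one asset and one diffusion factor under a Lyapunov condition. Their iteration starts from zero mean holdings, keeps each policy centred at the current multiplier, and moves the multiplier with a step size. They prove locally uniform convergence, and also obtain a local quadratic rate for a parametric scheme. For general control problems, convergence is proved by \cite{HWZ} for controlled drift and by \cite{MWZ}, who include one-dimensional controlled diffusion. \cite{DWYZ} treat controlled diffusion in any dimension, with bounded data and uniform ellipticity. \cite{PT} treat non-Markovian problems, and allow controlled volatility under smallness or separation conditions. In the MV problem the controlled volatility and the reward are both unbounded, and in a general market no parabolic estimates are available.

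This paper makes three contributions.

1. We prove that the policies and multipliers of \cite{LWZ} converge in a general market, with no Markov structure and no bound on the coefficients or on the Sharpe ratio (Theorem \ref{th:main}). The values converge under a logarithmic moment condition, and the MV loss decays geometrically under a moment of any positive order. The theorem of \cite{LWZ} is a special case.

2. We recentre each policy at a target read from the curvature of its value function. The values then converge with no moment condition. The MV loss has an explicit global bound of order $m2^{-m}$ if the optimal wealth has a square-integrable maximum (Theorem \ref{th:rec}).

3. We show that the ratio $1/2$ cannot be lowered, and that the original iteration has no general rate, even when the optimal wealth is bounded (Theorem \ref{th:sharp}).

Section 2 describes the market. Section 3 sets up the exploratory problem and states the main theorem. Section 4 presents the recentred iteration, Section 5 gives the lower bounds, and Section 6 concludes. The proofs are in the Appendices.

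\section{Formulation of Problem}

Let $(\Omega,\mathcal F,\PP;\{\mathcal F_t\}_{0\le t\le T})$ satisfy the usual conditions, with $\mathcal F_0$ trivial. We write $\E_\sigma$ for conditional expectation at a stopping time $\sigma$, and put $\langle v,v'\rangle_S=v^\top Sv'$ and $|v|_S^2=v^\top Sv$. The discounted prices of $n$ risky assets satisfy $dS^{(i)}=S^{(i)}_-dR^{(i)}$, where
\[
R_t=\int_0^tb_s\,ds+M_t,\qquad \langle M\rangle_t=\int_0^t\Sigma_s\,ds,\qquad \int_0^T|b|^2_{\Sigma^{-1}}dt<\infty\quad\text{a.s.}
\]
Here $M$ is a locally square-integrable martingale, $b$ and $\Sigma$ are predictable, and $\Sigma$ is positive definite. In \cite{LWZ}, $M$ is continuous and $b=\mu-r$ and $\Sigma$ are deterministic. We call this the \emph{deterministic market}.

A \emph{portfolio} is a predictable process $\theta$ with $\int_0^T|\theta|_\Sigma^2dt<\infty$ a.s. Its wealth satisfies $dW=\theta^\top dR$. Given a constant target $c$, we call $X=c-W$ a \emph{shortfall}.

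For a portfolio $a$, let $\cE^a_{\sigma,\cdot}$ solve $dZ=-Z_-a^\top dR$ with $Z_\sigma=1$. This process can jump to zero. As in \cite{CKS}, we therefore use the \emph{restart times} of $a$,
\[
T_0=0,\qquad T_{k+1}=\inf\{t>T_k:a_t^\top\Delta R_t=1\}\wedge T .
\]
On almost every path, $T_k=T$ for large $k$, and $|\cE^a_{T_k,\cdot}|$ is bounded away from zero on $[T_k,T_{k+1})$.

\subsection{The weighted return and covariance}

If the predictable finite-variation part of a special semimartingale $p$ is absolutely continuous, we denote its density by $\dot p$ or $\dr(p)$. For a locally square-integrable semimartingale $p$ and a bounded semimartingale $\Lambda$, define
\[
b[p]=\dr\Big(\int p_-dR+[p,R]\Big),\qquad \Sigma[\Lambda]=\dr\Big(\int\Lambda\,d[R]\Big).
\]
Both maps are linear, and $\Sigma[\cdot]$ is monotone with $\Sigma[1]=\Sigma$. By the Kunita--Watanabe inequality, $b[p]$ exists and $\int_0^T|b[p]|^2_{\Sigma^{-1}}dt<\infty$. If prices are continuous, then $\Sigma[\Lambda]=\Lambda\Sigma$. If $p$ is deterministic, then $b[p]=pb$.

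For shortfalls $X,X'$ with portfolios $\theta,\theta'$, integration by parts gives
\begin{gather}
\dr(pX)=X\dot p-\theta^\top b[p],\qquad b[\Lambda X]=Xb[\Lambda]-\Sigma[\Lambda]\theta,\label{prod1}\\
\dr(\Lambda XX')=XX'\dot\Lambda-(X\theta'+X'\theta)^\top b[\Lambda]+\langle\theta,\theta'\rangle_{\Sigma[\Lambda]}.\label{prod2}
\end{gather}
We omit left limits in identities that hold $dt\otimes d\PP$-a.e. If $\dot\Lambda$ does not exist, \eqref{prod2} holds in differential form, with $\dot\Lambda\,dt$ replaced by the differential of the predictable finite-variation part.

\subsection{Classical MV model and the opportunity process}

Fix the initial wealth $w^o$ and the risk aversion $\gamma>0$. The classical model maximizes $u(W)=\E W_T-\gamma\Var W_T$. It is linked to quadratic problems by the identity
\begin{equation}\label{embed}
c-\frac1{4\gamma}-\gamma\E(c-W_T)^2=u(W)-\gamma\Big(c-\E W_T-\frac1{2\gamma}\Big)^2 .
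\end{equation}
The multiplier of \cite{LWZ} is $\tau=2\gamma c$.

\begin{assumption}\label{as1}
There is a probability measure $\mathbb Q\sim\PP$ with $d\mathbb Q/d\PP\in L^2$ under which $R$ is a local martingale.
\end{assumption}

This is the usual no-arbitrage condition of quadratic hedging. The \emph{opportunity process} $L_t$ is the least value of $\E_tX_T^2$ given $X_t=1$, over the admissible strategies of \citet[Definition 2.2]{CK}. In the deterministic market, $L_t=\exp(-\int_t^T|b|^2_{\Sigma^{-1}}ds)$. Our second assumption makes Gaussian exploration well posed.

\begin{assumption}\label{as2}
There is a random variable $\chi>0$ with $\Sigma[L]\succeq\chi\Sigma$ a.e., and
\[
\E\int_0^T\big(|\ln\det\Sigma|+|\ln\det\Sigma[L]|\big)dt<\infty .
\]
\end{assumption}

No moment of $1/\chi$ is required. The first condition is automatic if prices are continuous or if $1/L$ is locally bounded. The second makes the entropy terms finite. Both assumptions are in force throughout.

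\begin{lemma}[\cite{CK}]\label{le:CK}
Put $a^*=\Sigma[L]^{-1}b[L]$ and $\cE^*=\cE^{a^*}$, and let $\sigma$ be a stopping time.
\begin{itemize}
\item[(i)] $L$ is a semimartingale, $L$ and $L_-$ take values in $(0,1]$, $L_T=1$ and $\dot L=|a^*|^2_{\Sigma[L]}$.
\item[(ii)] $L\cE^*_{\sigma,\cdot}$ and $L(\cE^*_{\sigma,\cdot})^2$ are martingales on $[\sigma,T]$.
\item[(iii)] There are shortfalls $X^j$ on $[\sigma,T]$ with $X^j_\sigma=1$ and $\sup_t|X^j_t|\in L^2$ such that $\E_\sigma(X_T^j)^2\to L_\sigma$ in probability.
\end{itemize}
\end{lemma}

Parts (i) and (ii) are contained in Lemmas 3.1 and 3.2 and Theorem 3.25 of that paper, applied to $R$ in the setting of its Remark 2.8. For (iii), its Corollary 2.9 gives gains $Y^j$ with square-integrable maxima such that $Y_T^j\to1-\cE^*_{\sigma,T}$ in $L^2$. Admissible gains are $\mathbb Q$-martingales by its Corollary 2.5, so $Y_\sigma^j\to0$ in probability. Take $X^j=1-Y^j+Y^j_\sigma$.

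By (i), $\inf_tL_t>0$ a.s. By (i) and Assumption \ref{as2}, $a^*$ is a portfolio.

\section{The Exploratory Portfolio Selection}

\subsection{Exploratory MV model}

Enlarge the space by a Brownian motion $\widetilde B$ and by one uniform variable for each jump of $R$, revealed when that jump occurs. These are independent of each other and of the market, so martingales remain martingales. A \emph{policy} is a process $P_t$ of densities on $\mathbb R^n$, predictable in the enlarged filtration, whose mean $\theta_t$ and covariance $C_t$ satisfy $\int_0^T(|\theta|^2_\Sigma+\tr(C\Sigma))dt<\infty$. Its wealth is
\[
d\widetilde W=\theta^\top dR+d\Xi,\qquad
\Xi_t=\int_0^t\sqrt{\tr(C\Sigma^c)}\,d\widetilde B+\sum_{s\le t}(\vartheta_s-\theta_s)^\top\Delta R_s .
\]
Here $\Sigma^cdt=d\langle M^c\rangle$, the allocation $\vartheta_s$ is drawn from $P_s$ with the uniform variable, and the sum converges as a locally square-integrable martingale. For continuous prices, $\widetilde W$ has the drift and variance rate used by \cite{LWZ}. Sampling at the jumps follows \cite{BT}.

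Given the market and the past, an increment of $\Xi$ is centred with variance $\tr(C\,d[R])$. So, for a bounded market semimartingale $\Lambda$ and $X=c-\widetilde W$, exploration leaves $\dr(\Lambda X)$ unchanged and adds $\tr(C\Sigma[\Lambda])$ to $\dr(\Lambda X^2)$.

A wealth or shortfall process $X$ is \emph{admissible} if $\sup_\nu\E[L_\nu X_\nu^2]<\infty$, where $\nu$ ranges over stopping times. This includes every process with a square-integrable maximum. A policy is admissible if its wealth is admissible and $\E\int_0^T|h(P_t)|dt<\infty$, where $h(P)=-\int P\ln P$. For $\lambda>0$, the problem is to maximize
\[
U(P)=\E\widetilde W_T-\gamma\Var\widetilde W_T+\lambda\E\int_0^Th(P_t)dt .
\]
With wealth started from $w$ at time $t$, the value function for the target $c$ is
\[
V^P(t,w;c)=\E_t\Big[-\gamma\widetilde W_T^2+2\gamma c\widetilde W_T+\lambda\int_t^Th(P_s)ds\Big].
\]

\begin{lemma}\label{le:square}
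Let $dX=-\theta^\top dR-d\Xi$ on $[\sigma,T]$ with $X_\sigma=x\in\mathbb R$, where the case $C=0$ is allowed. Put $f=|\theta-a^*X|^2_{\Sigma[L]}+\tr(C\Sigma[L])$. If $X$ is admissible, then $\E\int_\sigma^Tf\,dt<\infty$ and $LX^2-\int_\sigma^\cdot f\,dt$ is a martingale.
\end{lemma}
\begin{proof}See Appendix \ref{app:opt}.\end{proof}

\subsection{The optimal Gaussian policy}

The optimum combines the feedback of \cite{CK} with the Gaussian exploration of \cite{WZ}. We record it to identify the limit of the iteration. Put
\[
c^*=w^o+\frac1{2\gamma L_0},\qquad u^*=w^o+\frac{1-L_0}{4\gamma L_0},\qquad
F_t^*=\frac\lambda2\E_t\int_t^T\ln\det\Big(\frac{\pi\lambda}\gamma\Sigma[L]^{-1}\Big)ds .
\]

\begin{lemma}\label{le:opt}
Among admissible wealth processes, $u$ has the maximum $u^*$, attained by $W^*=c^*-(c^*-w^o)\cE^*_{0,\cdot}$. Among admissible policies, $U$ has the maximum $u^*+F^*_0$, attained by
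\[
P^*=\cN\Big((c^*-w)a^*,C^*\Big),\qquad C^*=\frac\lambda{2\gamma}\Sigma[L]^{-1}.
\]
Its value function for the target $c^*$ is $V^*(t,w)=\gamma(c^*)^2-\gamma L_t(c^*-w)^2+F_t^*$.
\end{lemma}
\begin{proof}See Appendix \ref{app:opt}.\end{proof}

\subsection{Policy evaluation and policy improvement}

Consider $P=\cN(\alpha_t-wa_t,C_t)$ with coefficients predictable in the market filtration. We call $a$ its \emph{slope}. Let $W^{\sigma,w}$ be the wealth obtained from $w$ at time $\sigma$ by trading the mean of $P$ without exploration. The mean is the portfolio implemented in \cite{LWZ}. We write $u(P)=u(W^{0,w^o})$ and call $u^*-u(P)$ the \emph{MV loss}.

The policy is \emph{regular} if the following conditions hold.
\begin{itemize}
\item[(R1)] $\int_0^T(|\alpha|^2_\Sigma+|a|^2_\Sigma+\tr(C\Sigma))dt<\infty$ a.s.
\item[(R2)] There is a constant $K$ with $\E_\sigma[L_\nu(W_\nu^{\sigma,w})^2]\le K(1+w^2)$ for all $w$ and all stopping times $\sigma\le\nu\le T$.
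\item[(R3)] $\E\int_0^T(\tr(C\Sigma[I])+|\ln\det C|)dt<\infty$, where $I$ is defined in Lemma \ref{le:eval}.
\end{itemize}
The policy $\cN(0,\Sigma^{-1})$ is regular in every market. For deterministic coefficients in the deterministic market, (R2) follows from (R1) by Gronwall's inequality. Regularity then amounts to integrability of the coefficients, which is implicit in \cite{LWZ}.

\begin{lemma}[Policy evaluation]\label{le:eval}
Let $P$ satisfy (R1) and (R2), and fix $c$. Put $X^{\sigma,x}=c-W^{\sigma,c-x}$ and $\theta(x)=\alpha-(c-x)a$.
\begin{itemize}
\item[(i)] There are bounded semimartingales $I,H,G$ with $(I_T,H_T,G_T)=(1,0,0)$ such that
\[
J(\sigma,x):=\E_\sigma(X_T^{\sigma,x})^2=I_\sigma x^2+2H_\sigma x+G_\sigma\ \ge\ L_\sigma x^2
\]
for all $\sigma$ and $x$. The \emph{curvature} $I_\sigma=\E_\sigma(\cE^a_{\sigma,T})^2$ depends only on $a$. The drifts exist, and for all $x$,
\begin{equation}\label{eval}
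\dot Ix^2+2\dot Hx+\dot G=2\theta(x)^\top(xb[I]+b[H])-|\theta(x)|^2_{\Sigma[I]} .
\end{equation}
\item[(ii)] If $P$ is regular, then it is admissible, $\E\widetilde W_T=\E W_T^{0,w^o}$, and
\[
V^P(t,w;c)=\gamma c^2-\gamma J(t,c-w)+F_t,\qquad U(P)=u(P)+F_0,
\]
where $F_t=\E_t\int_t^T(\lambda h(P_s)-\gamma\tr(C\Sigma[I]))ds$.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix \ref{app:eval}.\end{proof}

Policy improvement maximizes the drift of $V^P$ plus $\lambda$ times the entropy. By \eqref{prod1} and \eqref{prod2}, the maximizer is
\begin{equation}\label{improve}
P^+=\cN\Big(\theta^+(c-w),\frac\lambda{2\gamma}\Sigma[I]^{-1}\Big),\qquad
\theta^+(x)=\Sigma[I]^{-1}(xb[I]+b[H]).
\end{equation}
Its slope is $a^+=\Sigma[I]^{-1}b[I]$. In the deterministic market, \eqref{improve} is the update in \citet[Lemma 3.3]{LWZ}. We put
\[
\kappa=a^+-a,\qquad\eta=|\kappa|^2_{\Sigma[I]} .
\]

\begin{lemma}[Policy improvement]\label{le:imp}
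If $P$ is regular, so is $P^+$. Its cost $J^+$ for the same target satisfies $J^+\le J$, and $I^+\le I$. Let $X$ be the shortfall under the mean of $P^+$ with $X_\sigma=x$, and put $\zeta=\theta^+(X)-\theta(X)$ and $p=IX+H$. Then
\begin{gather}
\dot I=|a^+|^2_{\Sigma[I]}-\eta,\qquad b[p]=0,\qquad\dot p=-\langle\kappa,\zeta\rangle_{\Sigma[I]},\label{drifts}\\
\dr\,J(\cdot,X)=-|\zeta|^2_{\Sigma[I]},\qquad
\E_\sigma\int_\sigma^T|\zeta|^2_{\Sigma[I]}dt\le J(\sigma,x)-J^+(\sigma,x).\label{gain}
\end{gather}
\end{lemma}
\begin{proof}See Appendix \ref{app:imp}.\end{proof}

Starting from a regular $P_0$, the iteration of \cite{LWZ} is
\begin{equation}\label{iter}
\tau_m=2\gamma c_m=1+2\gamma\E\widetilde W_T^{P_m},\qquad V^{P_m}=V^{P_m}(\cdot,\cdot\,;c_m),\qquad P_{m+1}=P_m^+,
\end{equation}
where the improvement uses the target $c_m$. We write $P_m=\cN(\alpha^m-wa^m,C^m)$, and mark its evaluation at $c_m$ by a superscript $m$. The processes $a^m,C^m,I^m,F^m$ depend neither on $\alpha^0$ nor on the targets. Let the constant $\bar I$ be an upper bound for $I^0$.

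\subsection{Convergence of the policy iteration}

The first tool compares the iterates with an arbitrary trading strategy. It does not use the Riccati equation. The exponent $2^m$ reflects the link between policy iteration and Newton's method \citep{Kl}.

\begin{lemma}[Comparison]\label{le:comp}
Let $X$ be a shortfall with $X_\sigma=1$ and $\E_\sigma\sup_{t\ge\sigma}X_t^2<\infty$ a.s. For all $\delta\in(0,1]$ and $m\ge0$,
\[
\big(1-(1-\delta)^{2^m}\big)I^m_\sigma\le\E_\sigma\Big[X_T^2+\delta\bar I\sup_{t\ge\sigma}X_t^2\Big].
\]
\end{lemma}

The second tool bounds the change of slope along an arbitrary shortfall. Its proof adapts the Bellman-function proof of the Carleson embedding theorem \citep{NT}.

\begin{lemma}[Embedding]\label{le:hardy}
For every regular policy and every admissible shortfall $X$ with $X_0=x$,
\[
\E\int_0^TX^2\Big(\frac LI\Big)^2\eta\,dt\le4\Big(\E X_T^2-\frac{L_0^2}{I_0}x^2\Big).
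\]
\end{lemma}
\begin{proof}[Proof of Lemmas \ref{le:comp} and \ref{le:hardy}]See Appendix \ref{app:tools}.\end{proof}

Below, ``ucp'' means uniformly in $t\in[0,T]$, in probability.

\begin{lemma}\label{le:slope}
We have $\sup_t(I_t^m-L_t)\to0$ a.s. and $\int_0^T|a^m-a^*|^2_\Sigma dt\to0$ in probability. Moreover, $C^m\to C^*$ a.e. and $F^m\to F^*$ ucp.
\end{lemma}
\begin{proof}See Appendix \ref{app:slope}.\end{proof}

It remains to control the intercepts and the multipliers. Each change of target perturbs the intercept, and this affects all later targets. To state the result, put
\[
\Psi_t=\E_t\sup_{s\ge t}(\cE^*_{t,s})^2,\qquad \Gamma=\mathop{\rm ess\,sup}_{0\le t\le T}\frac{\Psi_t}{L_t}\in[1,\infty],
\]
where the essential supremum is that of a family of random variables.

\begin{theorem}\label{th:main}
Let $P_0$ be any regular policy, and let $P_m$ be given by \eqref{iter}.
\begin{itemize}
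\item[(i)] The multipliers converge: $\tau_m\to2\gamma c^*$. The policies converge to $P^*$:
\[
(\alpha^m,a^m,C^m)\to(c^*a^*,a^*,C^*)\quad\text{in }dt\otimes d\PP\text{-measure}.
\]
For every $w$, the first and second $w$-derivatives of $V^{P_m}$ converge ucp to those of $V^*$.
\item[(ii)] Suppose that at least one of the following holds:
\[
{\rm(a)}\ \ \E\ln\Gamma<\infty,\qquad{\rm(b)}\ \ \E\sup_tL_t^{-2}<\infty,\qquad{\rm(c)}\ \ \sum_m|\tau_{m+1}-\tau_m|<\infty .
\]
Then $V^{P_m}(\cdot,w)\to V^*(\cdot,w)$ ucp for every $w$, $u(P_m)\uparrow u^*$, and $U(P_m)\to U(P^*)$.
\item[(iii)] If $\E\Gamma^\varepsilon<\infty$ for some $\varepsilon>0$, then $u^*-u(P_m)$ and $|\tau_m-2\gamma c^*|$ are $O(\varrho^m)$ for some $\varrho<1$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

If $L\ge\ell$ for a constant $\ell>0$, Doob's inequality for $L\cE^*$ gives $\Gamma\le4/\ell^2$, so all three parts apply. This includes the deterministic market. There, (i) and \eqref{improve} give convergence of the policies at every $t$, and we recover \citet[Theorem 3.2]{LWZ}. Condition (a) is much weaker than a lower bound on $L$. For instance, if $\Psi_t/L_t\le\exp(K(1+|Y_t|^2))$ for a factor process $Y$, it suffices that $\E\sup_t|Y_t|^2<\infty$.

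\section{Recentred Algorithm Design}

The extra condition in Theorem \ref{th:main}(ii) is used because the intercept of $P_m$ retains the effect of earlier targets. This effect can be removed. Starting from a regular policy, repeat three steps for $m=0,1,\dots$
\begin{enumerate}
\item Evaluate the curvature $I^m$ of the current slope $a^m$.
\item Output
\[
\widehat P_m=\cN\big((\widehat c_m-w)a^m,C^m\big),\qquad\widehat c_m=w^o+\frac1{2\gamma I_0^m}.
\]
\item Set $a^{m+1}=\Sigma[I^m]^{-1}b[I^m]$ and $C^{m+1}=\frac\lambda{2\gamma}\Sigma[I^m]^{-1}$.
\end{enumerate}
Centred policies are also used by \cite{WZ} and \cite{CCW}, who adjust the target with a step size. Here the target comes from $\partial_w^2V^{P_m}=-2\gamma I^m$. The slopes and covariances are those of \eqref{iter}, so $\widehat P_m$ can be read from that iteration without a further evaluation.

\begin{theorem}\label{th:rec}
For every regular $P_0$, the coefficients of $\widehat P_m$ converge in measure to those of $P^*$, $V^{\widehat P_m}(\cdot,w;\widehat c_m)\to V^*(\cdot,w)$ ucp for every $w$, and $U(\widehat P_m)\to U(P^*)$. If $\Psi_0<\infty$, that is, if $\sup_t|W^*_t|\in L^2$, then for every $m\ge1$,
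\[
0\le u^*-u(\widehat P_m)\le\frac1{4\gamma L_0}\Big(1+\frac{\bar I\Psi_0}{L_0}\,m\Big)2^{-m}.
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:rec}.\end{proof}

The ratio $1/2$ does not depend on the market, the horizon or the number of assets. By comparison, in the deterministic market the recursion in \citet[Appendix F]{LWZ} multiplies the error of $\tau_m$ by $1-L_0$ at each step, which is close to one when the Sharpe ratio is large.

\section{A Study of the Worst Case}\label{se:ex}

We now construct a market in which an exceptional investment opportunity appears with small probability. Let $B$ be a Brownian motion, let $\rho$ be uniform on $(T/2,T)$, and let $\beta\ge2$ be an integer-valued variable with $\PP(\beta=2)\ge1/2$. The three are independent. The investor observes $B$, learns $\beta$ at time $T/2$, and observes $\rho$ when it occurs. With $\phi_t=1/(T-t)$, the single asset has the return
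\begin{equation}\label{ex}
dR=\tfrac12\big(\beta\phi_t\,dt-d1_{\{t\ge\rho\}}\big)\ \text{ on }(T/2,\rho],\qquad dR=dB\ \text{ elsewhere}.
\end{equation}

\begin{theorem}\label{th:sharp}
Let $\epsilon_m>0$ be any sequence tending to zero. The law of $\beta$ can be chosen so that the market \eqref{ex} satisfies Assumptions \ref{as1} and \ref{as2}, $W^*$ is bounded, and the iterations started from $P_0=\cN(0,\Sigma^{-1})$ satisfy, for all large $m$,
\[
u^*-u(P_m)\ge\epsilon_m,\qquad\epsilon_m2^{-m}\le u^*-u(\widehat P_m)\le\frac{8m}\gamma2^{-m}.
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:sharp}.\end{proof}

Thus Theorem \ref{th:main}(iii) is false without its moment condition, and the ratio in Theorem \ref{th:rec} is optimal.

\section{Conclusion}

The convergence of exploratory MV policy iteration does not depend on deterministic, bounded or Markovian coefficients. Under Assumptions \ref{as1} and \ref{as2}, the policies and multipliers of \cite{LWZ} always converge, and so do the values after recentring. Recentring can turn arbitrarily slow convergence into geometric convergence.

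Two questions remain open. We have not decided whether Theorem \ref{th:main}(ii) holds with none of the conditions (a)--(c), or whether the factor $m$ in Theorem \ref{th:rec} is needed. Like the theorem they extend, our results concern exact evaluation and initial policies with affine mean.

\appendix

\section{The Proofs of Lemmas \ref{le:square} and \ref{le:opt}}\label{app:opt}

\emph{Lemma \ref{le:square}.} By \eqref{prod2} and Lemma \ref{le:CK}(i), $LX^2-\int f\,dt$ is a local martingale. Let $\nu_j$ localize it. Admissibility and monotone convergence give $\E\int_\sigma^Tf\,dt<\infty$.

On $[\nu_j,T]$ put $X^j=X_{\nu_j}\cE^*_{\nu_j,\cdot}$. By Lemma \ref{le:CK}(ii),
\[
\E(X_T^j)^2=\E[L_{\nu_j}X_{\nu_j}^2]=\E\Big[L_\sigma x^2+\int_\sigma^{\nu_j}f\,dt\Big].
\]
This is also valid for stopping times of the enlarged filtration: on $\{T_k\le\nu_j<T_{k+1}\}$, with the restart times of $a^*$, apply optional sampling to $L(\cE^*_{T_k,\cdot})^2$.

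The process $X-X^j$ starts from zero at $\nu_j$ and has the same $f$ as $X$. Localization and Fatou's lemma give $\E(X_T-X^j_T)^2\le\E\int_{\nu_j}^Tf\,dt\to0$. Hence $\E X_T^2=\E[L_\sigma x^2+\int_\sigma^Tf\,dt]$. The local martingale is bounded below by an integrable variable and has equal expectations at $\sigma$ and $T$, so it is a martingale.

\medskip
\emph{Lemma \ref{le:opt}.} For every $c$,
\begin{equation}\label{parab}
c-\frac1{4\gamma}-\gamma L_0(c-w^o)^2=u^*-\gamma L_0(c-c^*)^2 .
\end{equation}
Lemma \ref{le:square} gives $\E(c-W_T)^2\ge L_0(c-w^o)^2$. Using \eqref{embed} with $c=\E W_T+1/(2\gamma)$, we get $u(W)\le u^*$. Using it with $c=c^*$, we get $u(W^*)\ge u^*$.

For an admissible policy, Lemma \ref{le:square} and the formula for a Gaussian density give
\[
V^P(t,w;c)=\gamma c^2-\gamma L_t(c-w)^2+F_t^*-\lambda\E_t\int_t^T{\rm KL}\big(P_s\,\|\,\cN((c-\widetilde W_s)a^*_s,C^*_s)\big)ds ,
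\]
where KL is the relative entropy. Under $P^*$, the drift of $L(c^*-\widetilde W)^2$ is $n\lambda/(2\gamma)$, so $P^*$ is admissible by Assumption \ref{as2}. The same two choices of $c$ in \eqref{embed} give $U(P)\le u^*+F_0^*\le U(P^*)$.

\section{The Proof of Lemma \ref{le:eval}}\label{app:eval}

(i) By linearity, $X^{\sigma,x}=x\cE^a_{\sigma,\cdot}+X^{\sigma,0}$. Let $T_k$ be the restart times of $a$, and put $N_t^k(x)=\E_t(X_T^{T_k,x})^2$. This is a quadratic polynomial in $x$ with martingale coefficients. For $t\in[T_k,T_{k+1})$, the map $x\mapsto X_t^{T_k,x}$ is an affine bijection. We can therefore define a quadratic polynomial $J(t,\cdot)$ by
\begin{equation}\label{defJ}
J(t,X_t^{T_k,x})=N_t^k(x),\qquad J(T,x)=x^2 .
\end{equation}
Its coefficients agree with semimartingales on each of these intervals, and each path has finitely many intervals. So the coefficients are semimartingales. By the flow property, $J(\sigma,x)=\E_\sigma(X_T^{\sigma,x})^2$ at every stopping time, and \eqref{defJ} holds for all $t\ge T_k$. Condition (R2) with $\nu=T$ bounds the coefficients. By (R2), $X^{\sigma,x}$ is admissible, so Lemma \ref{le:square} gives $J\ge Lx^2$.

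Let $A^I,A^H,A^G$ be the predictable finite-variation parts. Since \eqref{defJ} is a martingale, the product formulas give, on $(T_k,T_{k+1}]$,
\[
y^2dA^I+2y\,dA^H+dA^G=\big(2\theta(y)^\top(yb[I]+b[H])-|\theta(y)|^2_{\Sigma[I]}\big)dt,\qquad y=X_{t-}^{T_k,x}.
\]
For $x=0,1,2$ the three values of $y$ are distinct. Solving this Vandermonde system shows that $A^I,A^H,A^G$ are absolutely continuous and that \eqref{eval} holds.

(ii) Let $X=c-\widetilde W$ and $f=\tr(C\Sigma[I])$. By \eqref{eval}, $J(\cdot,X)-\int f\,ds$ is a local martingale, and $\E\int f\,ds<\infty$ by (R3). Since $LX^2\le J(\cdot,X)$, Fatou's lemma shows that $P$ is admissible.

We now argue as in Appendix \ref{app:opt}. Let $\nu_j$ be a localizing sequence, and let $X^j$ be obtained by switching off the exploration after $\nu_j$. Then $\E(X_T^j)^2=\E J(\nu_j,X_{\nu_j})$. After $\nu_j$, the process $I(X-X^j)^2$ has drift $f$, by the $x^2$-coefficient of \eqref{eval}. Hence $X_T^j\to X_T$ in $L^2$, and the local martingale is a martingale. Thus
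\[
\E_t(c-\widetilde W_T)^2=J(t,c-w)+\E_t\int_t^Tf\,ds .
\]
The last term does not depend on $c$. Comparing the coefficients of $c$ shows that exploration does not change the mean. The formulas for $V^P$ and $U$ follow.

\section{The Proof of Lemma \ref{le:imp}}\label{app:imp}

Since $\Sigma[I]\succeq\Sigma[L]\succeq\chi\Sigma$, the policy $P^+$ satisfies (R1). Completing the square in \eqref{eval} gives
\[
\dot Ix^2+2\dot Hx+\dot G=|\theta^+(x)|^2_{\Sigma[I]}-|\theta^+(x)-\theta(x)|^2_{\Sigma[I]} .
\]
The leading coefficient gives the formula for $\dot I$, and the product formulas give the drift of $J(\cdot,X)$. Differentiating in $x$ and setting $x=X$, we get
\[
\dot IX+\dot H=\langle a^+,\theta^+(X)\rangle_{\Sigma[I]}-\langle\kappa,\zeta\rangle_{\Sigma[I]} .
\]
With \eqref{prod1}, this yields the formula for $\dot p$. Also, $b[p]=Xb[I]+b[H]-\Sigma[I]\theta^+(X)=0$.

The process $J(\cdot,X)+\int|\zeta|^2_{\Sigma[I]}dt$ is a nonnegative local martingale, hence a supermartingale. Since $LX^2\le J(\cdot,X)$, this proves (R2) for $P^+$. It also proves the inequality in \eqref{gain}. So $J^+\le J$, and letting $x\to\infty$ gives $I^+\le I$.

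Finally, $\tr(\Sigma[I]^{-1}\Sigma[I^+])\le n$ and $\Sigma[L]\preceq\Sigma[I]\preceq\|I\|_\infty\Sigma$. So (R3) follows from Assumption \ref{as2}.

\section{The Proofs of Lemmas \ref{le:comp} and \ref{le:hardy}}\label{app:tools}

We say that a process has \emph{drift at least $g$} if, after subtracting $\int g\,dt$, it is the sum of a local martingale and an increasing process.

Let $p,\Lambda,\Pi$ be semimartingales with $\Lambda,\Lambda_->0$, and put $y=p/\Lambda$ and
\[
d\Lambda^\Pi=d\Lambda+2\Lambda_-d\Pi+2\,d[\Lambda,\Pi]+\Lambda\,d[\Pi].
\]
Then
\begin{equation}\label{convex}
d\Big(\frac{p^2}\Lambda\Big)=2y_-\big(dp+p_-d\Pi+d[p,\Pi]\big)-y_-^2\,d\Lambda^\Pi+\Lambda\,d\Big[y-\int y_-d\Pi\Big].
\end{equation}
For $\Pi=0$, this follows by integrating $py$ and $p=\Lambda y$ by parts and using $d[p,\cdot\,]=\Lambda\,d[y,\cdot\,]+y_-d[\Lambda,\cdot\,]$. The same relation shows that the terms containing $\Pi$ cancel. The last term of \eqref{convex} is increasing.

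\medskip
\emph{Lemma \ref{le:comp}.} By restricting to events in $\mathcal F_\sigma$, we may assume that $\sup_tX_t^2$ is integrable. Fix $\epsilon>0$ and put
\[
N_t=\epsilon+\E_t\Big[X_T^2+\delta\bar I\sup_{s\ge\sigma}X_s^2\Big],\qquad\delta_m=1-(1-\delta)^{2^m}.
\]
Note that $\delta_{m+1}=\delta_m(2-\delta_m)$. We prove by induction that $\delta_mI^mX^2\le N$ on $[\sigma,T]$. This is clear for $m=0$.

Assume it for $m$. Write $I=I^m$ and $z=\delta_mIX^2/N\in[0,1]$. Fix a stopping time $\nu\ge\sigma$, and let $Z=\cE^{a^{m+1}}_{\nu,\cdot}$. Since $\Sigma[I]a^{m+1}=b[I]$, the portfolio of $X$ cancels in \eqref{prod2}, and \eqref{drifts} gives
\[
\dr(IXZ)=-\eta XZ,\qquad\dr(IZ^2)=-\eta Z^2 .
\]
By \eqref{convex} with $p=IXZ$, $\Lambda=N$ and $\Pi=0$, the process $\delta_m(IXZ)^2/N$ has drift at least $-2z\eta Z^2$. Put
\[
Y=2IZ^2-\delta_m\frac{(IXZ)^2}N=(2-z)IZ^2\ge0 .
\]
Then $-Y$ has drift at least $2(1-z)\eta Z^2\ge0$, so $Y$ is a supermartingale on $[\nu,T]$. Since $N_T\ge X_T^2$, we have $z_T\le\delta_m$. Therefore
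\[
(2-\delta_m)I_\nu^{m+1}\le\E_\nu Y_T\le(2-z_\nu)I_\nu .
\]
Multiplying by $\delta_mX_\nu^2$ gives $\delta_{m+1}I_\nu^{m+1}X_\nu^2\le z_\nu(2-z_\nu)N_\nu\le N_\nu$, which completes the induction. Evaluate at $\sigma$ and let $\epsilon\downarrow0$.

\medskip
\emph{Lemma \ref{le:hardy}.} Put $Q=L^2/I\le L$, $g=(L/I)^2\eta$ and $\Pi^*=-\int(a^*)^\top dR$. Let $T_k$ be the restart times of $a^*$, and let $Z=\cE^*_{T_k,\cdot}$.

First apply \eqref{convex} with $p=LZ$, $\Lambda=I$ and $\Pi=-\int(a^+)^\top dR$. By \eqref{prod1}, $\dot p=0$ and $b[p]=0$. By \eqref{drifts}, $I^\Pi$ has drift $-\eta$. So $QZ^2$ has drift at least $Z^2g$. Now $d(QZ^2)=Z_-^2\,dQ^{\Pi^*}$, and $1/Z_-$ is locally bounded on $(T_k,T_{k+1}]$. Hence $Q^{\Pi^*}$ has drift at least $g$.

Next put $\Lambda=2L-Q$, so that $L\le\Lambda\le\min(2L,I)$. Since $L^{\Pi^*}$ is a local martingale, $-\Lambda^{\Pi^*}$ has drift at least $g$. Apply \eqref{convex} with this $\Lambda$, with $\Pi^*$ and with $p=LX$. By \eqref{prod1}, $\dot p=(a^*)^\top b[p]$, so the first term is a local martingale. Since $y^2\ge X^2/4$, the process $L^2X^2/\Lambda$ has drift at least $X^2g/4$.

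This process starts at or above $L_0^2x^2/I_0$. It is dominated by $LX^2$, which is a submartingale by Lemma \ref{le:square}. Localization and monotone convergence finish the proof.

\section{The Proof of Lemma \ref{le:slope}}\label{app:slope}

Apply Lemma \ref{le:comp} to the shortfalls $X^j$ of Lemma \ref{le:CK}(iii). Let $m\to\infty$, then $\delta\to0$, and then $j\to\infty$. This gives $I_\sigma^m\downarrow L_\sigma$ for every stopping time $\sigma$.

Put $Z^m=\cE^{a^m}_{\sigma,\cdot}$ and $Z^*=\cE^*_{\sigma,\cdot}$. Both are admissible. Lemma \ref{le:square}, applied to $Z^m-Z^*$ and to $Z^m$, gives
\[
\E(Z_T^m-Z_T^*)^2=\E\int_\sigma^T(Z^m)^2|a^m-a^*|^2_{\Sigma[L]}dt=\E(I_\sigma^m-L_\sigma)\to0 .
\]
The process $L(Z^m-Z^*)^2$ is a submartingale, and $(I^m-L)(Z^m)^2$ is a nonnegative supermartingale. By the maximal inequalities, both tend to zero ucp on $[\sigma,T]$.

Take for $\sigma$ a restart time $T_k$ of $a^*$. On $[T_k,T_{k+1})$, both $L$ and $|Z^*|$ are pathwise bounded away from zero, and $\Sigma[L]\succeq\chi\Sigma$. So the first two limits hold in probability on this interval. Each path has finitely many such intervals, so they hold on $[0,T]$. The first holds a.s. by monotonicity.

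After localization, dominated convergence gives $\E\int(I^m-L)\,d\,\tr[R]\to0$. Hence $\Sigma[I^m]\downarrow\Sigma[L]$ and $C^m\to C^*$ a.e. For $m\ge1$, the integrand of $F^*-F^m$ is
\[
\frac\lambda2\Big(\ln\det\Sigma[I^{m-1}]-\ln\det\Sigma[L]+\tr\big(\Sigma[I^{m-1}]^{-1}\Sigma[I^m]\big)-n\Big).
\]
It is nonnegative, because $I^m\ge L$ and $s-1\ge\ln s$. It is at most $\frac\lambda2(\ln\det\Sigma[I^{m-1}]-\ln\det\Sigma[L])$, because $I^m\le I^{m-1}$. By Assumption \ref{as2} and dominated convergence, $F^*_0-F_0^m\to0$. Since $F^*-F^m$ is a nonnegative supermartingale, it tends to zero ucp.

\section{The Proof of Theorem \ref{th:main}}\label{app:main}

The proof has five steps.

\medskip
1. \emph{Monotonicity.} The iteration is a coordinate ascent on the left side of \eqref{embed}, as in the discrete-time scheme of \cite{ZLW}. Let $J^{m+}$ be the cost of $P_{m+1}$ for the target $c_m$, and put
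\[
x_m=c_m-w^o,\qquad D_m=J^m(0,x_m)-J^{m+}(0,x_m),\qquad g_m=J^m(0,x_m)-L_0x_m^2 .
\]
Both $D_m$ and $g_m$ are nonnegative. By \eqref{embed}, \eqref{iter} and \eqref{parab},
\begin{align}
u(P_{m+1})-u(P_m)&=\gamma D_m+\gamma(c_{m+1}-c_m)^2,\label{ascent}\\
u^*-u(P_m)&=\gamma g_m+\gamma L_0(c_m-c^*)^2.\label{gap}
\end{align}
Hence $\sum D_m<\infty$ and $\sum(c_{m+1}-c_m)^2<\infty$. The targets are bounded, and $J^m(0,x_m)\le K_0$ for a constant $K_0$.

From now on, $X$ is the shortfall for the target $c_m$ under the mean of $P_{m+1}$, with $X_0=x_m$. We suppress the index $m$ on $X,I,H,G,p,\kappa,\zeta,\eta$. Put
\[
\bar J=J^m(\cdot,X),\qquad q=p-LX=(I-L)X+H,\qquad\varphi=\theta^+(X_-)-a^*X_-,
\]
and let $e_m=\sup_t(I_t-L_t)\le\bar I$. By Lemma \ref{le:slope}, $e_m\to0$ a.s. and $\int_0^T\eta\,dt\to0$ in probability.

The process $\bar J$ is a nonnegative supermartingale with $\bar J_0\le K_0$, and $LX^2\le\bar J$. So $\sup_t\bar J_t$ and $\sup_t|X_t|$ are bounded in probability, uniformly in $m$. The polynomial $J^m(t,x)-L_tx^2$ is nonnegative, and its derivative at $X_t$ is $2q_t$. Hence
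\begin{equation}\label{qbound}
q^2\le(I-L)(\bar J-LX^2)\le e_m\bar J .
\end{equation}
It follows that $q\to0$ and $H\to0$ ucp.

\medskip
2. \emph{The error $\varphi$ tends to zero in measure.} Let $v$ be the unit vector in the direction of $\Sigma[L]\varphi$, with $v=0$ where $\varphi=0$. Define a test process by
\[
dY=-(a^*Y_--v)^\top dR,\qquad Y_0=0 .
\]
By \eqref{prod1} and \eqref{drifts}, $pY$ has drift $-Y\langle\kappa,\zeta\rangle_{\Sigma[I]}$. By \eqref{prod2}, $LXY$ has drift $-v^\top\Sigma[L]\varphi$. Therefore
\begin{equation}\label{test}
\dr(qY)=|\Sigma[L]\varphi|-Y\langle\kappa,\zeta\rangle_{\Sigma[I]} .
\end{equation}

For $K>0$, let $\sigma_K$ be the first time at which $\int_0^t(\tr\Sigma+|a^*|_\Sigma^2)ds$ reaches $K$, capped at $T$. Let $\nu$ be the minimum of $\sigma_K$ and the first time at which $|Y_t|\ge K$ or $\int_0^t\eta\,ds\ge K$. On $[0,\nu]$,
\[
|Y|\le\Theta_K:=K+\sup_{t\le\sigma_K}\big(|\Delta R_t|+K|(a_t^*)^\top\Delta R_t|\big).
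\]
The variable $\Theta_K$ is in $L^2$ and does not depend on $m$. By \eqref{qbound}, $q$ is bounded in $L^2$ over stopping times. So $qY$ stopped at $\nu$ is of class (D). Taking expectations in \eqref{test}, and using \eqref{gain} and the Cauchy--Schwarz inequality, we get
\[
\E\int_0^\nu|\Sigma[L]\varphi|\,dt\le\sqrt{K_0\E[e_m\Theta_K^2]}+\sqrt{K^3D_m}\to0\qquad(m\to\infty).
\]

The drift of $LY^2$ is $|v|^2_{\Sigma[L]}\le\tr\Sigma$. By Lenglart's inequality, $\sup_t|Y_t|$ is bounded in probability, uniformly in $m$. So is $\int_0^T\eta\,dt$. Hence $\sup_m\PP(\nu<T)\to0$ as $K\to\infty$, and $\varphi\to0$ in $dt\otimes d\PP$-measure.

\medskip
3. \emph{Proof of (i).} By Lemma \ref{le:square}, $\E\int_0^T|\varphi|^2_{\Sigma[L]}dt=\E X_T^2-L_0x_m^2\le g_m\le K_0$. A bounded sequence in $L^2$ that tends to zero in measure tends to zero weakly. This applies to $\Sigma[L]^{1/2}\varphi$.

Lemma \ref{le:square} for the constant shortfall $1$ gives $\E\int_0^T|a^*|^2_{\Sigma[L]}dt=1-L_0$. By polarization, $\E X_T=L_0x_m-\E\int_0^T\langle\varphi,a^*\rangle_{\Sigma[L]}dt$. Since $c_{m+1}-c_m=1/(2\gamma)-\E X_T$, we obtain
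\begin{equation}\label{mult}
L_0(c_m-c^*)=c_m-c_{m+1}+\E\int_0^T\langle\varphi,a^*\rangle_{\Sigma[L]}dt\to0 .
\end{equation}
So $c_m\to c^*$. The definition of $\varphi$ gives
\[
\alpha^{m+1}=c_ma^{m+1}+\varphi-(a^{m+1}-a^*)X_-,
\]
which tends to $c^*a^*$ in measure. The slopes and covariances converge by Lemma \ref{le:slope}. Finally, $\partial_wV^{P_m}=2\gamma(I(c_m-w)+H)$ and $\partial_w^2V^{P_m}=-2\gamma I$ converge ucp to the derivatives of $V^*$.

\medskip
4. \emph{Proof of (ii).} For a fixed policy, $X_T^{t,0}$ is affine in the target, with coefficient $1-\cE^a_{t,T}$. Together with $J^{m+}\le J^m$, Minkowski's inequality gives
\[
\sqrt{G^{m+1}_t}\le\sqrt{G^m_t}+(1+\sqrt{\bar I})|c_{m+1}-c_m| .
\]
The increments of $c_m$ are square-summable, so $\bar G_m:=\|G^m\|_\infty=o(m)$. Under (c), $\bar G_m$ is bounded.

Consider $N=HX+G=\bar J-pX$. We have $N_T=0$. Since $H^2\le IG$, we also have $N^2\le G\bar J$, so $N$ is of class (D). By \eqref{prod1}, \eqref{drifts} and \eqref{gain}, its drift is $-|\zeta|^2_{\Sigma[I]}+X\langle\kappa,\zeta\rangle_{\Sigma[I]}$.

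For $s\ge1$, let $\nu_s=\inf\{t:I_t>sL_t\}\wedge T$. Lemma \ref{le:hardy} gives
\[
\E\int_0^{\nu_s}X^2\eta\,dt\le4s^2\big(g_m+(I_0-L_0)x_m^2\big).
\]
Now take expectations of $N$ at $\nu_s$ and use $g_m=q_0x_m+N_0$. We obtain
\begin{equation}\label{key}
g_m\le|q_0x_m|+\sqrt{K_0\bar G_m\PP(\nu_s<T)}+D_m+2s\sqrt{D_m\big(g_m+(I_0-L_0)x_m^2\big)} .
\end{equation}

If $\Gamma<\infty$ a.s., apply Lemma \ref{le:comp} to $\cE^*_{t,\cdot}$ with $\delta=2^{-m}$. This gives $I^m_t/L_t\le2(1+2^{-m}\bar I\Gamma)$ for each $t$, and for all $t$ simultaneously by right-continuity. Hence
\begin{equation}\label{tail}
\PP(\nu_s<T)\le\PP(\bar I\Gamma>2^m)\qquad(s\ge4).
\end{equation}

Choose $s=\sqrt m$. Under (a), \eqref{tail} gives $\PP(\nu_s<T)=O(1/m)$. In every case,
\[
\PP(\nu_s<T)\le\PP\Big(\bar I\sup_tL_t^{-1}>\sqrt m\Big)\to0,
\]
and this bound is $O(1/m)$ under (b). So each of (a), (b), (c) implies $\bar G_m\PP(\nu_s<T)\to0$.

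Since $\sum D_m<\infty$, we have $mD_m\to0$ along a subsequence. By \eqref{key}, $g_m\to0$ along it. By \eqref{gap}, part (i) and the monotonicity of $u(P_m)$, we conclude that $u(P_m)\uparrow u^*$ and $g_m\to0$ along the whole sequence.

The process $\bar J-LX^2$ is a nonnegative supermartingale starting at $g_m$, so it tends to zero ucp. By Step 1, so does
\[
G=(\bar J-LX^2)-(I-L)X^2-2HX .
\]
Lemmas \ref{le:eval}(ii) and \ref{le:slope} now give the convergence of $V^{P_m}$ and $U(P_m)$.

\medskip
5. \emph{Proof of (iii).} Whenever $\Psi_0<\infty$, Lemma \ref{le:comp} applied to $\cE^*_{0,\cdot}$ with $\delta=m2^{-m}$ gives
\begin{equation}\label{rate}
I_0^m-L_0\le e^{-m}I_0^m+m2^{-m}\bar I\Psi_0\qquad(m\ge1).
\end{equation}
This applies here, because $\Psi_0\le\Gamma L_0$. Take $s=4$ in \eqref{key}. By \eqref{qbound}, \eqref{tail}, \eqref{rate} and Markov's inequality, there is a geometrically decaying sequence $r_m$ with
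\[
g_m\le r_m+D_m+8\sqrt{D_m(g_m+r_m)}\le r_m+33D_m+\tfrac12(g_m+r_m).
\]
Thus $g_m\le3r_m+66D_m$. By \eqref{mult}, $L_0|c_m-c^*|\le|c_{m+1}-c_m|+\sqrt{g_m}$.

Put $d_m=u^*-u(P_m)$. By \eqref{ascent} and \eqref{gap}, there is a constant $K_1>1$ with $d_m\le K_1(d_m-d_{m+1}+r_m)$. That is, $d_{m+1}\le(1-1/K_1)d_m+r_m$. So $d_m$ decays geometrically, and so does $|c_m-c^*|$ by \eqref{gap}.

\section{The Proof of Theorem \ref{th:rec}}\label{app:rec}

For the target $\widehat c_m$, the shortfall under the mean of $\widehat P_m$ is $x\cE^{a^m}$. So $\widehat P_m$ is regular, $H=G=0$, and
\[
V^{\widehat P_m}(t,w;\widehat c_m)=\gamma\widehat c_m^{\,2}-\gamma I_t^m(\widehat c_m-w)^2+F_t^m .
\]
By \eqref{embed} with $c=\widehat c_m$, we have $u(\widehat P_m)\ge w^o+(1/I_0^m-1)/(4\gamma)$. Therefore
\[
0\le u^*-u(\widehat P_m)\le\frac1{4\gamma L_0}\cdot\frac{I_0^m-L_0}{I_0^m}.
\]
Lemma \ref{le:slope} gives $\widehat c_m\to c^*$ and all the stated limits. The explicit bound follows from \eqref{rate}, since $I_0^m\ge L_0$ and $e^{-m}\le2^{-m}$.

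\section{The Proof of Theorem \ref{th:sharp}}\label{app:sharp}

1. \emph{The market.} Put $\ell=(2\beta-1)/\beta^2$ and $\xi=\int_{T/2}^\rho\phi_t\,dt$, which is standard exponential. The density
\[
Z=\frac{\ell\beta e^{-(\beta-1)\xi}}{\E\ell}
\]
is positive and bounded. It changes the hazard rate of $\rho$ from $\phi$ to $\beta\phi$ and leaves $B$ a Brownian motion. So Assumption \ref{as1} holds.

Admissible gains are martingales under this measure, so the Cauchy--Schwarz inequality gives $L_t\ge(\E_tZ)^2/\E_tZ^2$. This lower bound equals $\E\ell$ before $T/2$, equals $\ell$ on $[T/2,\rho)$, and equals $1$ from $\rho$ on. In particular, $\Sigma[L]=\Sigma$ after $T/2$ and $\Sigma[L]\ge\E\ell$ before. As $\Sigma$ takes only the values $1$ and $\phi/4$, Assumption \ref{as2} holds.

\medskip
2. \emph{The iterates.} Suppose that the mean of a policy is $2s(z-w)$ on $(T/2,\rho]$ and zero elsewhere, where $s\ge0$ and $z$ are functions of $\beta$. Then $W_T=z-(z-w^o)\cE$, where $\cE=(1+s)e^{-s\beta\xi}$, and
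\[
k:=\E[\cE\mid\beta]=\frac{1+s}{1+s\beta},\qquad y:=\E[\cE^2\mid\beta]=\frac{(1+s)^2}{1+2s\beta}.
\]
By the lack of memory of $\xi$, we have $(I,H)=(y,(z-c)(y-k))$ on $[T/2,\rho)$. This pair is constant before $T/2$ and equals $(1,0)$ from $\rho$ on. On $(T/2,\rho]$,
\[
\Sigma[I]=\frac\phi4,\qquad b[I]=\frac\phi2(\beta y-1),\qquad b[H]=\frac\phi2\beta(z-c)(y-k),
\]
and $b[I]=b[H]=0$ elsewhere. So \eqref{improve} preserves the form of the mean. Starting from $s_0=0$ and $y_0=1$, we get
\[
s_{m+1}=\beta y_m-1,\qquad y_{m+1}=\frac{y_m^2}{2y_m-\ell},\qquad
z_{m+1}=z_m+\frac{(\beta-1)(c_m-z_m)}{(1+s_m\beta)s_{m+1}} .
\]
Here $z_1=c_0=w^o+1/(2\gamma)$, $y_m\downarrow\ell$, $y_m\ge2^{-m}$ and $s_{m+1}\ge1-1/\beta>0$.

Since $I^m\ge L$, the lower bounds for $L$ in Step 1 are equalities. The optimal slope corresponds to $s=1-1/\beta$, so $0<\cE^*\le2$. Thus $W^*$ is bounded and $\Psi_0\le4$. Also, $L_0=\E\ell\in[3/8,3/4]$ and we may take $\bar I=1$. The upper bound now follows from Theorem \ref{th:rec}.

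\medskip
3. \emph{The lower bounds.} The quadratic functional $u$ is maximized at $W^*$ over the affine space of admissible wealth processes starting at $w^o$. Hence
\begin{equation}\label{var}
u^*-u(W)=\gamma\Var(W_T-W_T^*)\ge\gamma L_0\E(W_T-W_T^*)^2 .
\end{equation}
The inequality follows by minimizing over $r\in\mathbb R$ in $\E(1-r(W_T-W_T^*))^2\ge L_0$.

By \eqref{gap} and the monotonicity of $u(P_m)$, the targets $c_m$ are bounded uniformly in $m$ and in the law of $\beta$. Also,
\[
c^*-c_0\ge\frac1{6\gamma},\qquad\frac1{2\gamma}\le\widehat c_m-w^o\le c^*-w^o\le\frac4{3\gamma}.
\]
Fix $m\ge1$ and let the value of $\beta$ tend to infinity. Then $s_j\to\infty$ for $1\le j\le m$. So $z_m\to c_0$, $k_m\to0$ and $\ell\to0$, uniformly in the law of $\beta$. Recall that $y_m\ge2^{-m}$, and that both conditional moments $\E[\cE^*_{0,T}\mid\beta]$ and $\E[(\cE^*_{0,T})^2\mid\beta]$ equal $\ell$.

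Let $W^m$ and $\widehat W^m$ be the wealth processes of the means of $P_m$ and $\widehat P_m$. By the above, there are integers $2<\beta_1<\beta_2<\cdots$, independent of the law of $\beta$, such that on $\{\beta\ge\beta_m\}$,
\[
\big|\E[W_T^m-W_T^*\mid\beta]\big|\ge\frac1{12\gamma},\qquad
\Var\big(\widehat W_T^m-W_T^*\mid\beta\big)\ge\frac{2^{-m}}{8\gamma^2}.
\]
By \eqref{var},
\[
u^*-u(P_m)\ge\frac{\PP(\beta\ge\beta_m)}{384\gamma},\qquad
u^*-u(\widehat P_m)\ge\frac{\PP(\beta\ge\beta_m)}{8\gamma}\,2^{-m}.
\]
It remains to choose the law on $\{2,\beta_1,\beta_2,\dots\}$ with
\[
\PP(\beta\ge\beta_m)=\min\Big\{\frac12,\ 384\gamma\sup_{j\ge m}\epsilon_j\Big\}.
\]

\end{document}
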